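# Nonsingularity on a Wide Neighborhood Makes the Central Path Globally Optimal for Nonconvex Quadratic Programs over Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a nonconvex quadratic function over a polytope, with a separate barrier parameter for each constraint. Take a neighborhood of the central path defined by a convex, permutation-invariant set of barrier weights. Suppose the primal-dual Newton matrix is nonsingular on the component of that neighborhood which issues from the analytic center. We prove that, if a single constraint may carry half of the total weight, then the central path leads to global minimizers. This covers the usual wide neighborhood with parameter at most 1/2, in every dimension. If the largest admissible share is $\theta<1/2$, the path attains at least the fraction $(\theta/(1-\theta))^2$ of the range of the objective. The threshold and the fraction are both best possible. The hypothesis allows for exponentially many non-global strict local minimizers. Unless P = NP, it cannot be tested in polynomial time, and no polynomial-time relaxation is exact on all problems that satisfy it.

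**Keywords:** nonconvex quadratic programming, primal-dual interior-point methods, vector barrier parameter, wide neighborhood, global optimality

## 1. Introduction

When applied to nonconvex problems, interior-point methods are regarded as local methods. In this paper we show that the matrices they factor also carry global information. We consider problems of the form

$$\min_{x\in\mathcal R^n} f(x)\quad\text{s.t.}\quad d(x):=Bx-b\ge 0, \tag{P}$$

where $f$ is quadratic, with gradient $g(x)$ and possibly indefinite Hessian $H$, and the $m$ constraints define a polytope. Primal-dual methods apply Newton's iteration to the equations

$$g(x)=B^Tz,\qquad z_jd_j(x)=\mu_j,\quad j=1,\dots,m. \tag{1}$$

The central path corresponds to equal values of the $\mu_j$.

Bakhtiari and Tits [1] showed that unequal values can be put to good use: their vector barrier parameter drives the iterates away from stationary points that are not KKT points. Their algorithm accepts the exact Hessian as long as a certain condensed matrix is positive definite, which they observe to be the case near a nondegenerate local minimizer. Taken together, these two features suggest a question. Suppose that the solution of (1) is continued from the analytic center, and that the exact Hessian remains acceptable however the vector $\mu$ is varied within a prescribed cone. What does this reveal about the point reached as $\mu\to0$?

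Existing results give little reason to expect much. Barrier minimizers can converge to a point that is not a local minimizer, even for a quadratic program [8]. The classical theory of nonconvex barrier trajectories is local [6], and worst-case iteration bounds such as those of [9] concern approximate stationarity. Weighted paths are well understood for linear programs [10] and for $P_0$ complementarity problems [12]. There, however, the Newton matrix is nonsingular for *every* positive diagonal scaling, which for (P) forces $H$ to be positive semidefinite.

Global guarantees for (P) have come from other sources. Minimization over an inscribed ellipsoid attains a fraction of order $1/m^2$ of the range of $f$ [7, 16], and no constant fraction is attainable in polynomial time unless P = NP [2, 5]. Exact results typically rest on a tight convex relaxation, as in [3], or on sparsity, as in [4]. Closest in spirit to our question is [13], where the endpoint of a Gaussian smoothing homotopy is bounded for unconstrained problems. We know of no earlier result that relates the width of a neighborhood of the central path to the global quality of its limit.

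We determine that relation exactly, for all neighborhoods defined by compact, convex, permutation-invariant sets of positive weights. Let $\theta$ be the largest share of $\sum_j\mu_j$ that one constraint may carry, capped at $1/2$. If the Newton matrix is nonsingular on the component of the neighborhood that issues from the analytic center, then the limit $f^*$ of $f$ along the central path satisfies

$$f_{\max}-f^*\ \ge\ \Big(\frac{\theta}{1-\theta}\Big)^2(f_{\max}-f_{\min}),$$

and the constant cannot be improved. For a scalar barrier parameter the constant is $1/(m-1)^2$. For the wide neighborhood used in long-step methods, with parameter at most $1/2$, it equals one. Thus, whenever the central path misses the global minimum, that component of the wide neighborhood contains a singular Newton matrix.

The key idea is to fix a competing point $y$ and give all the spare weight to the constraints whose slacks are smallest relative to those at $y$. The resulting barrier is nonsmooth, but it is smooth along lines through $y$, and second-order information along one such line suffices.

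Section 2 introduces the neighborhoods and the nonsingularity hypothesis. The bound is proved in Section 3. Section 4 gives three families of examples, which establish sharpness and delimit the hypothesis. Section 5 contains concluding remarks. Throughout, $e$ is the vector of all ones, $|\mu|=\sum_j\mu_j$ for $\mu\ge0$, and inequalities between vectors hold componentwise.

## 2. The neighborhoods

Let $X=\{x:d(x)\ge0\}$ and $X_0=\{x:d(x)>0\}$, and let $\Delta\subset\mathcal R^m$ be a set of admissible weights. Two assumptions are made in the entire paper.

**Assumption 1.** $X$ is bounded and $X_0$ is nonempty.

**Assumption 2.** $\Delta$ is a nonempty compact convex subset of $\{\nu>0:|\nu|=1\}$, invariant under permutations of the components.

It follows that $B$ is injective, $m\ge2$, and $e/m\in\Delta$. Let $f_{\min}$ and $f_{\max}$ be the extreme values of $f$ on $X$, and let $V=f_{\max}-f_{\min}$. With $D(x)=\operatorname{diag}(d_j(x))$, define

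$$C=\{t\nu:t>0,\ \nu\in\Delta\},\qquad \mathcal N=\{(x,z):x\in X_0,\ g(x)=B^Tz,\ D(x)z\in C\},$$

$$\theta=\min\Big\{\frac12,\ \max_{\nu\in\Delta}\nu_1\Big\},\qquad \rho=\Big(\frac{\theta}{1-\theta}\Big)^2. \tag{2}$$

The standard neighborhoods [15] are of this form. The *wide neighborhood* with parameter $\gamma\in(0,1]$ is given by $\nu\ge(\gamma/m)e$, and has

$$\theta=\min\{1/2,\ 1-\gamma(m-1)/m\}. \tag{3}$$

The narrow neighborhoods, given by $\|m\nu-e\|\le\eta<1$ in the Euclidean or maximum norm, have $\theta<2/m$.

With $Z=\operatorname{diag}(z_j)$, the Newton matrix of (1) and its condensed form are

$$M(x,z)=\begin{pmatrix}-H&B^T\\ ZB&D(x)\end{pmatrix},\qquad K(x,z)=H+B^TD(x)^{-1}ZB.$$

For $x\in X_0$, $M$ is nonsingular if and only if $K$ is. Positive definiteness of $K$ is condition (9) of [1] for the exact Hessian. Solutions of (1) with $x\in X_0$ correspond to stationary points of

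$$\beta(x,\mu)=f(x)-\sum_j\mu_j\log d_j(x),$$

and $K$ is the Hessian of $\beta(\cdot,\mu)$ at such a point.

**Lemma 1.** *Let $\mu>0$.*

(i) *If $(x,z)$ solves (1) with $x\in X_0$, then $\sum_j\mu_jd_j(y)/d_j(x)\le|\mu|+4V$ for all $y\in X$.*

(ii) *If $\min_j\mu_j>2V$, then the Hessian of $\beta(\cdot,\mu)$ is positive definite on $X_0$, and (1) has exactly one solution with $x\in X_0$.*

**Proof:** By (1), and because $f$ is quadratic,

$$\sum_j\mu_j\Big(\frac{d_j(y)}{d_j(x)}-1\Big)=\langle g(x),y-x\rangle=4f\Big(\frac{x+y}2\Big)-3f(x)-f(y)\le4V.$$

This proves (i). For (ii), let $x\in X_0$ and scale $v\neq0$ so that $\max_j|(Bv)_j|/d_j(x)=1$. Then $x\pm v\in X$, so

$$\langle v,Hv\rangle=f(x+v)+f(x-v)-2f(x)\ge-2V.$$

The logarithmic terms add at least $\min_j\mu_j$ to the second derivative along $v$. Hence the Hessian is positive definite. Since $\beta(\cdot,\mu)$ tends to infinity at the boundary of $X_0$, it has exactly one stationary point. □

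The solutions in Lemma 1(ii) depend continuously on $\mu$, and the set $\{\mu\in C:\min_j\mu_j>2V\}$ is convex. The corresponding solutions therefore lie in one connected component of $\mathcal N$, which we call the *central component* $\mathcal N_c$. For $\mu=te$ and $t\to\infty$, their primal parts minimize $f/t-\sum_j\log d_j$, and so converge to the analytic center of $X$.

We say that (P) is *$\Delta$-regular* if $M$ is nonsingular on $\mathcal N_c$. Convex problems are always $\Delta$-regular.

**Lemma 2.** *Problem (P) is $\Delta$-regular if and only if there is a continuous map $\mu\mapsto(x(\mu),z(\mu))$ on $C$ that solves (1), with $x(\mu)\in X_0$ and $K(x(\mu),z(\mu))$ positive definite. In that case the image of the map is $\mathcal N_c$.*

**Proof:** Let $\pi(x,z)=D(x)z$. By the implicit function theorem, $\pi:\mathcal N\to C$ is a local homeomorphism at every point where $M$ is nonsingular.

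Suppose (P) is $\Delta$-regular. Since $C$ is locally connected, the restriction $\pi:\mathcal N_c\to C$ is also a local homeomorphism. It is proper, because $\mathcal N_c$ is closed in $\mathcal N$ and Lemma 1(i) keeps $x$ in a compact subset of $X_0$ when $\mu$ ranges over a compact subset of $C$. It is therefore a covering map and, as $C$ is convex, a homeomorphism. The inertia of $K$ is constant on $\mathcal N_c$, so $K$ is positive definite there by Lemma 1(ii).

Conversely, the image of a map with the stated properties is connected and closed in $\mathcal N$. It is open in $\mathcal N$ by the implicit function theorem. By Lemma 1(ii) it meets $\mathcal N_c$, so it equals $\mathcal N_c$. □

**Remark 1.** Nothing is assumed about the other components of $\mathcal N$. If $M$ were nonsingular on all of $\mathcal N$, the covering argument would show that $\beta(\cdot,\mu)$ has a single stationary point for each $\mu\in C$, and global optimality would be immediate. Under $\Delta$-regularity, the problem may have many local minimizers, each with a barrier trajectory of its own. See Proposition 9.

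## 3. Analysis of the limit

In this section (P) is $\Delta$-regular. Fix a comparison point $y\in X_0$ and set

$$r_j(x)=\frac{d_j(y)}{d_j(x)},\qquad \Phi(\mu)=f(x(\mu))+\sum_j\mu_j\log r_j(x(\mu)).$$

The argument has three steps. First, we use the concavity of $\Phi$ to select one point $x_t$ at each level $|\mu|=t$. Second, we derive a curvature inequality at a point where $f(x_t)$ meets a given function of $t$. Third, we exhibit a function for which that inequality cannot hold.

Differentiation of (1) gives the sensitivity formula underlying Lemma 3 of [1]:

$$\frac{\partial x}{\partial\mu}=K^{-1}B^TD^{-1}. \tag{4}$$

At boundary points of $C$, derivatives refer to the local extension supplied by the implicit function theorem.

**Lemma 3.** *The function $\Phi$ is concave on $C$, with $\partial\Phi/\partial\mu_j=\log r_j(x(\mu))$, and $\Phi(\mu)-f(x(\mu))\to0$ as $\mu\to0$ in $C$. Moreover, $f^*:=\lim_{t\downarrow0}f(x(te))$ exists, and*

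$$\limsup_{\mu\to0,\ \mu\in C}f(x(\mu))=f^*.$$

**Proof:** The formula for the gradient follows from stationarity of $x(\mu)$. By (4),

$$\nabla^2\Phi=-D^{-1}BK^{-1}B^TD^{-1}, \tag{5}$$

which is negative semidefinite. Each $r_j$ is bounded away from zero on $X_0$. By Lemma 1(i) and compactness of $\Delta$, $r_j(x(\mu))=O(1/|\mu|)$ as $\mu\to0$. Hence $\Phi(\mu)-f(x(\mu))\to0$.

By (4), the derivative of $f(x(te))$ is $\langle g,K^{-1}g\rangle/t\ge0$, so $f^*$ exists. Finally, the $m$ cyclic shifts of $\mu\in C$ belong to $C$ and add up to $|\mu|e$. Thus $2te-\mu\in C$ whenever $|\mu|<2t$, and concavity gives

$$\Phi(\mu)\le2\Phi(te)-\Phi(2te-\mu).$$

Letting $\mu\to0$ and then $t\to0$ shows that $\limsup\Phi(\mu)\le f^*$, which proves the last claim. □

Now consider the simplex

$$\Delta_0=\Big\{\nu:|\nu|=1,\ \nu_j\ge\frac{1-\theta}{m-1}\ \ \forall j\Big\}.$$

Some vector in $\Delta$ has first component $\theta$. Averaging it over the permutations of its other components yields a vertex of $\Delta_0$. Hence $e/m\in\Delta_0\subseteq\Delta$.

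A point $\nu\in\Delta_0$ maximizes a linear form $\langle w,\cdot\rangle$ over $\Delta_0$ exactly when

$$\nu_j=\frac{1-\theta}{m-1}\quad\text{for all } j \text{ with } w_j<\max_iw_i. \tag{6}$$

In that case the indices at which $w$ is largest carry total weight at least $\theta$. Define

$$h(x)=\max_{\nu\in\Delta_0}\sum_j\nu_j\log r_j(x),\qquad \Psi(t)=\max_{\nu\in\Delta_0}\Phi(t\nu).$$

A maximizer in the definition of $\Psi(t)$ will be called an *optimal weight at $t$*.

**Lemma 4.** *All optimal weights $\nu$ at $t>0$ yield the same point $x_t=x(t\nu)$, which depends continuously on $t$. Each of them attains the maximum that defines $h(x_t)$. Furthermore,*

$$\Psi(t')\le f(x)+t'h(x) \tag{7}$$

*for all $(x,t')$ close to $(x_t,t)$, with equality at $(x_t,t)$.*

**Proof:** If $\nu$ and $\nu'$ are optimal, then $\Phi$ is constant on the segment from $t\nu$ to $t\nu'$. By (5), $B^TD^{-1}(\nu'-\nu)=0$ along that segment, so $x(\cdot)$ is constant on it by (4). Continuity follows because $\Delta_0$ is compact and limits of optimal weights are optimal.

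An optimal weight $\nu$ maximizes $\langle\nabla\Phi(t\nu),\cdot\rangle$ over $\Delta_0$. It therefore attains $h(x_t)$, which gives equality in (7) at $(x_t,t)$.

By compactness there is $\epsilon>0$ with the following property: for every $\mu\in C$ with $t/2\le|\mu|\le2t$, the ball of radius $\epsilon$ about $x(\mu)$ lies in $X_0$, and $\beta(\cdot,\mu)$ is convex on it. Thus $x(\mu)$ minimizes $\beta(\cdot,\mu)$ over that ball. If $(x,t')$ is close to $(x_t,t)$, then $\|x-x_{t'}\|<\epsilon$. With $\nu'$ optimal at $t'$, we obtain

$$\Psi(t')=\Phi(t'\nu')\le f(x)+t'\sum_j\nu_j'\log r_j(x)\le f(x)+t'h(x).\qquad\square$$

The second step is the following lemma.

**Lemma 5.** *Let $0<t_1<t_2$, and let $\varphi$ be continuously differentiable on $[t_1,t_2]$, with $\varphi(t_1)<f(x_{t_1})$ and $\varphi(t_2)>f(x_{t_2})$. Then there is $t\in(t_1,t_2)$ such that $f(x_t)=\varphi(t)$ and*

$$\langle g(x_t),v\rangle^2\le t\,\varphi'(t)\,\langle v,Kv\rangle, \tag{8}$$

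*where $v=y-x_t$, $K=K(x_t,z(t\nu))$, and $\nu$ is any optimal weight at $t$.*

**Proof:** Let $\chi$ be a primitive of $\varphi(t)/t^2$, and set

$$\Lambda(x,t)=\frac{f(x)}t+h(x)+\chi(t).$$

Choose $t$ to minimize $\Psi(t)/t+\chi(t)$ over $[t_1,t_2]$. By (7), $(x_t,t)$ is a local minimizer of $\Lambda$ on $X_0\times[t_1,t_2]$. Since $\partial\Lambda/\partial t=(\varphi(t)-f(x))/t^2$, the hypotheses exclude $t=t_1$ and $t=t_2$. Hence $t$ is interior and $f(x_t)=\varphi(t)$.

Because the constraints are affine,

$$\frac1{r_j(x_t+sv)}=\frac{1-s}{r_j(x_t)}+s.$$

For small $|s|$, the set of indices at which $r_j(x_t+sv)$ is largest is therefore independent of $s$. By (6), the same $\nu$ attains $h(x_t+sv)$ for all such $s$. Consequently $(s,t')\mapsto\Lambda(x_t+sv,t')$ is twice continuously differentiable near its local minimizer $(0,t)$. Its Hessian there is

$$\begin{pmatrix}\langle v,Kv\rangle/t&-\langle g(x_t),v\rangle/t^2\\ -\langle g(x_t),v\rangle/t^2&\varphi'(t)/t^2\end{pmatrix}.$$

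The determinant is nonnegative, which is (8). □

We can now take the last step. In the statement below, $\bar f=f_{\max}$ is always admissible.

**Theorem 6.** *Suppose Assumptions 1–2 hold and (P) is $\Delta$-regular. Let $\theta$ and $\rho$ be given by (2), and let $\bar f\ge f(x(\mu))$ for all $\mu\in C$. Then, for every $t>0$,*

$$\min_{\mu\in C,\ |\mu|=t}f(x(\mu))-f_{\min}\le(1-\rho)(\bar f-f_{\min})+\theta t. \tag{9}$$

*Moreover,*

$$\limsup_{\mu\to0,\ \mu\in C}f(x(\mu))-f_{\min}\le(1-\rho)(\bar f-f_{\min}). \tag{10}$$

**Proof:** By continuity in $\bar f$, we may assume $\bar f>\sup_Cf(x(\mu))$. After subtracting a constant from $f$, we may also assume $\bar f=0$. We claim that

$$f(x_t)-\theta t\le\rho f(y)\qquad\forall t>0. \tag{11}$$

Suppose (11) fails at $t_1$. Its left-hand side is negative, so there is $\kappa>0$ with

$$\rho f(y)<-\kappa\theta^2<f(x_{t_1})-\theta t_1.$$

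Dividing $f$, $z$ and $\mu$ by $\kappa$ preserves (1) and regularity. We may thus take $\kappa=1$, so that

$$f(y)<-(1-\theta)^2,\qquad -\theta^2+\theta t_1<f(x_{t_1})<0. \tag{12}$$

In particular, $t_1<\theta\le T:=2\theta(1-\theta)$. Define $\varphi$ on $(0,T)$ parametrically by

$$t=2u(1-u),\qquad\varphi(t)=-(\theta-u)^2,\qquad0<u<\theta.$$

With $\delta=1-2\theta\ge0$,

$$\frac1{\varphi'(t)}=\frac{1-2u}{\theta-u}=2+\frac{\delta}{\theta-u}>0. \tag{13}$$

Since $\varphi(t)+\theta^2=u(2\theta-u)\le\theta t$, (12) gives $\varphi(t_1)<f(x_{t_1})$. Also, $\varphi(t)\to0$ as $t\to T$, while $\sup_tf(x_t)<0$. Hence $\varphi(t_2)>f(x_{t_2})$ for some $t_2\in(t_1,T)$.

Let $t$, $\nu$, $v$ and $K$ be as in Lemma 5. Write $r_j=r_j(x_t)$ and $a=\sum_j\nu_jr_j$. By (1),

$$\langle g(x_t),v\rangle=t(a-1).$$

By Lemma 4 and (6), $a\ge\theta\max_jr_j$, and therefore

$$\sum_j\nu_jr_j^2\le a\max_jr_j\le a^2/\theta. \tag{14}$$

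From (12) and $f(x_t)=\varphi(t)$,

$$\frac{2(f(y)-f(x_t))}t<\frac{(\theta-u)^2-(1-\theta)^2}{u(1-u)}=-1-\frac\delta u. \tag{15}$$

Since $f$ is quadratic,

$$\langle v,Hv\rangle=2\big(f(y)-f(x_t)-\langle g(x_t),v\rangle\big). \tag{16}$$

Combining (14)–(16), we get

$$\begin{aligned}\frac{\langle v,Kv\rangle}t&=\frac{\langle v,Hv\rangle}t+\sum_j\nu_j(r_j-1)^2\\ &<-1-\frac\delta u-2(a-1)+\frac{a^2}\theta-2a+1\\ &=2(a-1)^2+\delta\Big(\frac{a^2}\theta-\frac1u\Big).\end{aligned}$$

The Cauchy–Schwarz inequality gives

$$\frac{a^2}\theta\le\frac{(a-1)^2}{\theta-u}+\frac1u.$$

In view of (13), it follows that $\langle v,Kv\rangle/t<(a-1)^2/\varphi'(t)$. This contradicts (8) and proves (11).

Since $y\in X_0$ is arbitrary and $X_0$ is dense in $X$, (11) implies (9). Next, $\Psi(t)\ge\Phi(te/m)$, so Lemma 3 yields $\liminf_{t\to0}f(x_t)\ge f^*$. By (11), $f^*\le\rho f(y)$ for every $y\in X_0$. Together with Lemma 3, this gives (10). □

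**Corollary 7.** *Suppose Assumptions 1–2 hold, (P) is $\Delta$-regular, and $\theta=1/2$. Then every accumulation point of $x(\mu)$, as $\mu\to0$ in $C$, is a global minimizer of (P). For the wide neighborhood, $\theta=1/2$ holds exactly when*

$$\gamma\le\frac m{2(m-1)},$$

*and in particular whenever $\gamma\le1/2$.*

**Proof:** Apply (10) with $\rho=1$, and use (3). □

**Remark 2.** Newton steps for (1) preserve the linear equation $g(x)=B^Tz$, whatever the barrier vector and step length. Consider any method that starts in $\mathcal N_c$, keeps the segments between its iterates in $\mathcal N$, and drives $\langle z,d(x)\rangle$ to zero. Such a method never leaves $\mathcal N_c$, so on a $\Delta$-regular problem (10) and Corollary 7 apply to its iterates. Algorithm A of [1] does not confine its iterates to $\mathcal N$, and we make no claim about its limits.

**Remark 3.** For $\theta=1/2$, the function $\varphi$ has the form $\lambda+t/2$. Eliminating $t$ from $\Lambda$ then leaves $\frac12\log(f(x)-\lambda)+h(x)$, up to a constant. This is a weighted relative of Karmarkar's potential [11], with a coefficient $1/2$ that matches the degree of $f$.

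**Remark 4.** Apart from the explicit constants in Lemma 1, the fact that $f$ is quadratic is used only in (16). Let $f$ be twice continuously differentiable near $X$, and replace $H$ by $\nabla^2f(x)$. Suppose that no second-order Taylor polynomial of $f$ based in $X$ exceeds $f$ on $X$ by more than $\omega$. Then (16) holds as an inequality with $f(y)+\omega$ in place of $f(y)$. The same proof gives (9) and (10) with $\rho\omega$ added to their right-hand sides.

## 4. Examples

Our first example shows that the constant in (10) is sharp for every $\Delta$. Consequently, the condition $\theta=1/2$ in Corollary 7 cannot be weakened.

**Proposition 8.** *Let $\Delta$ satisfy Assumption 2 with $\theta<1/2$, and let $s_0\in(1/2,1-\theta)$. The problem*

$$\min_{x\in\mathcal R^{m-1}}-(\langle e,x\rangle-s_0)^2\quad\text{s.t.}\quad x\ge0,\quad1-\langle e,x\rangle\ge0$$

*is $\Delta$-regular, and*

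$$\frac{f_{\max}-f^*}{f_{\max}-f_{\min}}=\Big(\frac{1-s_0}{s_0}\Big)^2<1.$$

*This ratio tends to $\rho$ as $s_0\uparrow1-\theta$.*

**Proof:** Given $\mu\in C$, let $t=|\mu|$ and $w=1-\mu_m/t$. Then $w\ge1-\theta>s_0$. On $(w,1)$, the function

$$s\mapsto2s(1-s)\,\frac{s-s_0}{s-w}$$

has negative derivative and decreases from $+\infty$ to $0$. It takes the value $t$ at a unique $s$, which depends continuously on $\mu$ and satisfies $t>2s(1-s)$. Set

$$x_j=\frac{s\mu_j}{wt},\quad z_j=\frac{wt}s\quad(j<m),\qquad z_m=\frac{(1-w)t}{1-s}.$$

Then $\langle e,x\rangle=s$ and $z_j-z_m=-2(s-s_0)$, so (1) holds.

Let $v\ne0$ and $\sigma=\langle e,v\rangle$. If $\sigma=0$, then $\langle v,Kv\rangle=\sum_{j<m}z_jv_j^2/x_j>0$. Otherwise, since $\sum_jv_j^2/x_j\ge\sigma^2/s$ and $1/2<w<s$,

$$\frac{\langle v,Kv\rangle}{\sigma^2}\ge t\Big(\frac w{s^2}+\frac{1-w}{(1-s)^2}\Big)-2\ge\frac t{s(1-s)}-2>0.$$

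Lemma 2 gives regularity. Along the central path, $s\to1$ as $t\to0$. Thus $f^*=-(1-s_0)^2$, whereas $f_{\min}=-s_0^2$ and $f_{\max}=0$. □

In the rest of this section, "regular" refers to the wide neighborhood with $\gamma=1/2$. We use the following identity, valid for symmetric $Q$ and $x>0$:

$$\langle v,Qv\rangle+\sum_i\frac{(Qx)_i}{x_i}v_i^2=\frac12\sum_{i,j}Q_{ij}x_ix_j\Big(\frac{v_i}{x_i}+\frac{v_j}{x_j}\Big)^2. \tag{17}$$

The second example shows that Corollary 7 does not owe its validity to an absence of other local minimizers.

**Proposition 9.** *For every $\ell\ge1$ there is a regular problem with $m=4\ell$ constraints and at least $2^\ell$ strict local minimizers that are not global.*

**Proof:** Let $X=\{x\in\mathcal R^{4\ell}:x\ge0,\ \langle e,x\rangle=1\}$, which takes the form required in (P) once a variable is eliminated. In the present coordinates, dual feasibility reads $z=g(x)+\zeta e$ for some scalar $\zeta$, and $K$ is the restriction of $H+\operatorname{diag}(z_j/x_j)$ to $e^\perp$.

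Split the indices into two sets $I$ and $J$ of size $2\ell$, and put $s=\sum_{i\in I}x_i$. Let $Q$ be block diagonal with $\ell$ blocks $\begin{pmatrix}1/2&1\\1&1/2\end{pmatrix}$, and take

$$f(x)=s-0.55s^2+\tfrac1{40}\langle x_I,Qx_I\rangle.$$

Then $f_{\min}=0$. On $\mathcal N$ we have $z_j=\zeta>0$ for $j\in J$, and

$$z_i=\zeta+1-1.1s+(Qx_I)_i/20\qquad(i\in I).$$

The indices in $J$ carry at least a quarter of $|\mu|$. Hence $3\zeta(1-s)\ge s(\zeta+1-1.1s)$, that is,

$$\zeta(3-4s)\ge s(1-1.1s). \tag{18}$$

This excludes $s=3/4$. Since $s=1/2$ at the analytic center, $s<3/4$ on $\mathcal N_c$.

At a point of $\mathcal N_c$, let $0\ne v\in e^\perp$ and $\sigma=\sum_{i\in I}v_i$. By (17),

$$\langle v,Kv\rangle\ge-1.1\sigma^2+(\zeta+1-1.1s)\sum_{i\in I}\frac{v_i^2}{x_i}+\zeta\sum_{j\in J}\frac{v_j^2}{x_j}.$$

The right-hand side is positive if $\sigma=0$. Otherwise, by the Cauchy–Schwarz inequality, (18), and $1-1.1s\ge0.7(1-s)$, it is at least

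$$\frac{\sigma^2}s\Big(1-2.2s+\frac\zeta{1-s}\Big)\ge\frac{\sigma^2}s\cdot\frac{8.8s^2-9.9s+3}{3-4s}>0,$$

the quadratic having negative discriminant. So the problem is regular.

Now select one index from each block of $Q$. Let $x$ equal $1/\ell$ at these indices and zero elsewhere. This is a KKT point, with multipliers $1/(40\ell)$ at the other indices of $I$ and $0.1-1/(40\ell)$ on $J$. All these multipliers are positive, and the Hessian on the face containing $x$ is $1/40$ times the identity. Each of these $2^\ell$ points is thus a strict local minimizer, with $f(x)>0.45$. □

Convex relaxations do not explain Corollary 7 either. The last example shows this, and also shows that regularity is hard to test. We use two known facts about a graph with $p$ vertices, adjacency matrix $A_0$ and stability number $\alpha$. First, the minimum of $\langle x,(I+A_0)x\rangle$ over $\{x\ge0:\langle e,x\rangle=1\}$ is $1/\alpha$ [14]. Second, for every $\epsilon>0$ it is NP-hard to approximate $\alpha$ within a factor $p^{1-\epsilon}$ [17].

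**Theorem 10.** *Unless P = NP, neither of the following tasks can be performed in polynomial time on problems (P) with rational data satisfying Assumption 1:*

(i) *deciding whether the problem is regular;*

(ii) *computing a lower bound on $f_{\min}$ that is valid for all problems and exact for regular ones.*

**Proof:** Given a graph with $p$ vertices, add a set $U$ of $2p$ vertices adjacent to each other and to all the original ones. This leaves $\alpha$ unchanged. Let $A$ be the identity plus the adjacency matrix of the enlarged graph. For an integer $k\ge10$, consider

$$\min\ \tfrac12\langle x,(kA-ee^T)x\rangle\quad\text{s.t.}\quad x\ge0,\quad1-\langle e,x\rangle\ge0,$$

so that $m=3p+1$. At a point of $\mathcal N$, write $s=\langle e,x\rangle$, $\xi=x/s$, $u=\sum_{j\in U}\xi_j$ and $\zeta=z_m$. Then $z_j=k(Ax)_j-s+\zeta$ for $j<m$.

*Suppose first that $k>256\alpha^2$.* Then $f_{\min}=0$. For $j<m$ we have $z_j\le ks+\zeta$. Also,

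$$|\mu|\ge\sum_{j<m}x_jz_j\ge\Big(\frac k\alpha-1\Big)s^2+\zeta s\ge\frac{s(ks+\zeta)}{2\alpha}.$$

Since $x_jz_j\ge|\mu|/(2m)$, it follows that $\xi_j\ge1/(4\alpha m)$, and so $u\ge1/(8\alpha)$.

Given $v\ne0$, put

$$q_j=\frac{v_j}{x_j},\quad S=\sum_j\xi_jq_j^2,\quad S_U=\sum_{j\in U}\xi_jq_j^2,\quad E=\frac12\sum_{i,j}A_{ij}\xi_i\xi_j(q_i+q_j)^2.$$

Drop the nonnegative terms of $\langle v,Kv\rangle$ that involve $\zeta$. Then (17) and $(\sum_j\xi_jq_j)^2\le S$ give

$$\langle v,Kv\rangle\ge s^2(kE-2S).$$

The terms of $E$ with $i,j\in U$ add up to at least $uS_U$. Thus $E\ge E_1+uS_U$, where

$$E_1=\sum_{i\notin U,\ j\in U}\xi_i\xi_j(q_i+q_j)^2.$$

From $q_i^2\le2(q_i+q_j)^2+2q_j^2$ we obtain $u(S-S_U)\le2E_1+2(1-u)S_U$. Hence $uS\le2E_1+2S_U\le2E/u$, and

$$kE\ge ku^2S/2>2S.$$

So $K$ is positive definite on $\mathcal N$, and the problem is regular.

*Suppose next that $k\le\alpha/2$.* Then $f_{\min}\le-1/4$. Assume, for contradiction, that the problem is regular. On the central path, $U$ carries twice the weight of the original vertices, so

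$$u\big((k-1)s+\zeta\big)\ge2(1-u)\big((ku-1)s+\zeta\big).$$

Since $k\ge10$ and $\zeta>0$, this excludes $u=1/4$. At the analytic center $u=2/3$, so $u>1/4$ along the whole path. There $f(x)\ge\frac12(ku-1)s^2>0$, which contradicts Corollary 7. So the problem is not regular.

An algorithm for (i) or (ii) would therefore provide a polynomial-time test that accepts when $k>256\alpha^2$ and rejects when $10\le k\le\alpha/2$. The least accepted $k\ge10$ satisfies $\alpha/2<k\le256\alpha^2+1$, and can be found with polynomially many tests. For this $k$,

$$\frac{\sqrt{k-1}}{16}\le\alpha\le\min\{2k,p\}\le\sqrt{2kp}.$$

This determines $\alpha$ within a factor $O(\sqrt p)$, which implies P = NP. □

## 5. Concluding remarks

In [1], a vector barrier parameter serves to tell KKT points from other stationary points. For quadratic programs over polytopes, we have shown that it also bears on global optimality. Nonsingularity on the central component of a symmetric convex neighborhood yields a sharp guarantee that depends on one number only, the largest share of the barrier weight available to a single constraint. The guarantee is of order $1/m^2$ for the narrow neighborhoods, and becomes exact when that share reaches one half.

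The hypothesis is a sufficient condition for global optimality, and Theorem 10 rules out an efficient general test for it unless P = NP. It would be useful to identify problem classes arising in applications for which it can be verified from the structure, as in Proposition 9. Our proofs use boundedness of $X$, and Lemma 5 depends on the constraints being affine. We leave open the corresponding questions for unbounded polyhedra and for convex quadratic constraints.
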